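# The Accuracy Limit of Quadratic Projection Methods in Ill-Conditioned Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study enclosures for the spectrum of a self-adjoint operator in $[-1,1]$, when the matrices of the quadratic projection method carry errors of norm $\varepsilon$ and the basis is arbitrarily ill-conditioned. We prove a pointwise lower bound valid for every method. Wherever this bound is small, a shift of one matrix attains it up to an absolute factor, and so removes the conditioning constant from the stability estimate of Boulton and Strauss [2]. A change of basis cannot replace the shift. In the worst case over problems admitting enclosures of order $\varepsilon^{1/2}$, that estimate, applied in the best basis of the best subspace, gives exactly the order $\varepsilon^{1/3}$. The order is $\varepsilon^{3/8}$ if the spectrum fills the interval.

## 1. Introduction

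### 1.1. Spectral pollution and the quadratic method

Let $A$ be a self-adjoint operator, possibly unbounded, in a Hilbert space $\mathcal H$. Let $e_1,\dots,e_n$ be a basis of a subspace $\mathcal L\subset\operatorname{Dom}(A)$, and write $Ec=\sum c_je_j$ for $c\in\mathbb C^n$. Put
$$A_0=(AE)^*(AE),\qquad A_1=E^*AE,\qquad A_2=E^*E .$$
The Galerkin method uses only $A_1$ and $A_2$, and it may produce spurious eigenvalues in gaps of the essential spectrum. The quadratic method of [4], [10] and [8] solves instead

$$(\mathrm Q)\qquad \text{find }\zeta\in\mathbb C\text{ with }\det M(\zeta)=0,\qquad M(z)=A_0-2zA_1+z^2A_2 .$$

Every solution satisfies $\operatorname{dist}[\operatorname{Re}\zeta,\operatorname{Spec}(A)]\le|\operatorname{Im}\zeta|$. A related procedure, which minimises $\|(A-x)u\|/\|u\|$ over $u\in\mathcal L$, is studied in [5]. For exact matrices, the solutions of (Q) detect the multiplicity of an isolated eigenvalue [3], and their optimal rates of convergence are known [11].

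### 1.2. Inexact matrices and ill-conditioned bases

Suppose that we only know matrices $\tilde A_p$ with
$$\|\tilde A_p-A_p\|\le\varepsilon,\qquad p=0,1,2,\tag{1}$$
where $\varepsilon>0$. We take them Hermitian, since passing to Hermitian parts preserves (1). Let $\tilde M(z)$ and $(\tilde{\mathrm Q})$ be the corresponding polynomial and problem. By [2, Theorem 3], every solution of $(\tilde{\mathrm Q})$ satisfies
$$\operatorname{dist}[\operatorname{Re}\zeta,\operatorname{Spec}(A)]\le\sqrt{|\operatorname{Im}\zeta|^2+\beta^{-2}\varepsilon(1+|\zeta|)^2},\qquad \beta=\min_{c\ne0}\frac{\|Ec\|}{|c|}.\tag{2}$$
Here $|c|$ is the Euclidean norm. Stability of convergence is proved in [2, Theorem 5] for orthonormal bases.

Both results depend on the conditioning of the basis. If $A=0$ and the only error is $\tilde A_0=-\varepsilon I$, then $\pm\sqrt\varepsilon/\beta$ are real solutions. If instead $n=2$ and $\tilde A_0/\varepsilon$ interchanges two orthonormal eigenvectors of $A_2$, then all solutions satisfy $|\zeta|^4=\varepsilon^2/\det A_2$, which can be arbitrarily large.

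For monomial or enriched bases $\beta$ can be exponentially small in $n$, and (2) soon carries no information. The usual remedy is to discard the directions in which $\tilde A_2$ is small and to orthonormalise the rest [9]. Its effect on Galerkin eigenvalues computed from noisy matrices is analysed in [6]. For least squares approximation of a function $f$, Adcock and Huybrechs [1] show that truncation at level $\varepsilon$ has error at most $\inf_c(\|f-Ec\|+\sqrt\varepsilon|c|)$.

### 1.3. The accuracy limit

This note asks how far the dependence on $\beta$ can be improved, and whether the usual remedy achieves that improvement. The relevant quantity is a spectral analogue of the bound in [1]:
$$F_\varepsilon(x)=\min_{c\neq0}\frac{\sqrt{\|(A-x)Ec\|^2+\varepsilon|c|^2}}{\|Ec\|},\qquad x\in\mathbb R .$$
It is small as soon as one approximate eigenvector has coefficients of moderate size, whatever the value of $\beta$.

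In Section 2 we show that no method valid under (1) can be guaranteed to certify spectrum closer to $x$ than $F_\varepsilon(x)$. Adding $10\varepsilon I$ to $\tilde A_0$ attains this bound within a factor $5$, provided $|x|\le1$ and $F_\varepsilon(x)\le1/5$. We also obtain the optimal order of accuracy for a simple, sufficiently well resolved eigenvalue.

In Section 3 we allow (2) to be applied in any basis of any subspace of $\mathcal L$, even one chosen with full knowledge of $A$. For every prescribed spectrum in $[-1,1]$ we find the resulting worst-case accuracy, up to absolute constants. It can be worse than $F_\varepsilon$ by a power which depends on the geometry of the spectrum.

In Section 4 we compute these powers and show that selection from $A_2$ alone loses still more. We then return to the model operator of [2].

## 2. Pollution-free Stability in an Arbitrary Basis

Write $\Delta(z)=\tilde M(z)-M(z)$. For $z=x+iy$ and $u=Ec$,
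$$\|\Delta(z)\|\le\varepsilon(1+|z|)^2,\qquad \operatorname{Re}\langle M(z)c,c\rangle=\|(A-x)u\|^2-y^2\|u\|^2 .\tag{3}$$
We consider the following regularisation of Tikhonov type:

$$(\hat{\mathrm Q})\qquad\text{find }\zeta\in\mathbb C\text{ with }\det\hat M(\zeta)=0,\qquad \hat M(z)=\tilde M(z)+10\varepsilon I .$$

Below, $\operatorname{Re}\hat M(z)$ denotes the Hermitian part of $\hat M(z)$.

**Theorem 1.** *Let $z=x+iy$ with $|z|\le2$.*

*(a) If $\operatorname{Re}\hat M(z)$ is not positive definite, in particular if $z$ solves $(\hat{\mathrm Q})$, then*
$$\operatorname{dist}[x,\operatorname{Spec}(A)]\le F_\varepsilon(x)\le|y| .$$

*(b) If $|y|\ge5F_\varepsilon(x)$, then $\operatorname{Re}\hat M(z)$ is not positive definite.*

*Proof.* Since $\|\Delta(z)\|\le9\varepsilon$, (3) gives
$$\operatorname{Re}\langle\hat M(z)c,c\rangle=\|(A-x)u\|^2-y^2\|u\|^2+\theta\varepsilon|c|^2,\qquad 1\le\theta\le19 .$$
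If this is non-positive for some $c\ne0$, then $F_\varepsilon(x)\le|y|$. The other inequality in (a) follows from the spectral theorem. For (b), take the minimiser in the definition of $F_\varepsilon(x)$. $\square$

The shift also restores convergence. The next result is a counterpart of [2, Theorem 5] with no condition on $\beta$. Its last step is the disc argument of [10].

**Theorem 2.** *Let $\lambda\in[-1,1]$ be an eigenvalue of multiplicity $m<\infty$, and the only spectral point in $(\lambda-d,\lambda+d)$, where $0<d\le4$. Let $0<r\le d/20$. Suppose that*
$$\|(A-\lambda)Ec\|^2+\varepsilon|c|^2\le r^2\|Ec\|^2\tag{4}$$
*on some $m$-dimensional subspace of $\mathbb C^n$. Then $(\hat{\mathrm Q})$ has exactly $2m$ solutions in $|z-\lambda|\le d/4$, counted with multiplicity. Each satisfies*
$$|\zeta-\lambda|<5r,\qquad|\operatorname{Re}\zeta-\lambda|\le100\,r^2/d .$$

When $m=1$, (4) holds with $r=F_\varepsilon(\lambda)$.

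*Proof.* Let $P$ be the eigenprojection of $\lambda$, and let $R$ be the inverse of $A-\lambda$ on $\operatorname{Ran}(I-P)$. Then $\|R\|\le1/d$. Put $H=M(\lambda)+\varepsilon I>0$. The map
$$Jf=\big((A-\lambda)EH^{-1/2}f,\ \sqrt\varepsilon H^{-1/2}f\big)$$
is an isometry from $\mathbb C^n$ into $\operatorname{Ran}(I-P)\oplus\mathbb C^n$. With $w=z-\lambda$ we have $H^{-1/2}\hat M(z)H^{-1/2}=T(z)+w^2K$, where
$$T(z)=J^*\big[(I-wR)^2\oplus(10I+\Delta(z)/\varepsilon)\big]J,\qquad K=H^{-1/2}E^*PEH^{-1/2}.$$

Let $|w|\le d/4$. Then $|z|\le2$ and $\|(I-wR)^2-I\|\le9/16$, so
$$\|T(z)-10I\|<10.\tag{5}$$
Hence $T=T(z)$ is invertible and $|Tf|^2\le20\operatorname{Re}\langle Tf,f\rangle$ for all $f$.

The matrix $K$ is non-negative and has rank at most $m$. On the subspace in (4),
$$\|PEc\|^2\ge(1-r^2/d^2)\|Ec\|^2\ge\kappa\langle Hc,c\rangle,\qquad\kappa=0.99\,r^{-2}.$$
Therefore $K$ has exactly $m$ non-zero eigenvalues, all at least $\kappa$. If $Tf=-w^2Kf$ with $f\ne0$, then $w\ne0$, $Kf\ne0$ and
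$$|w|^4|Kf|^2\le20|w|^2\langle Kf,f\rangle\le20\kappa^{-1}|w|^2|Kf|^2 .$$
Thus $|w|<5r\le d/4$.

This argument uses only property (5) of $T$. It therefore applies along the linear homotopy from $T(z)$ to $10I$, and no zero of the determinant meets the circle $|w|=d/4$. As $\det(10I+w^2K)$ has $2m$ zeros inside the circle, so does $\det\hat M$.

Now let $\hat M(\zeta)c=0$ for one of these zeros, with $c\ne0$. By Theorem 1, $\zeta$ is not real and $\hat M(\lambda)>0$. The real polynomial $\langle\hat M(z)c,c\rangle$ is therefore $\alpha(z-\zeta)(z-\bar\zeta)$ with $\alpha>0$. For $b=\lambda\pm d/4$, comparison of coefficients gives
$$\begin{aligned}\alpha\operatorname{Re}[(\lambda-\zeta)(b-\bar\zeta)]&=\langle(\tilde A_0+10\varepsilon I-(\lambda+b)\tilde A_1+\lambda b\tilde A_2)c,c\rangle\\&\ge\langle(A-\lambda)Ec,(A-b)Ec\rangle\ \ge\ 0 .\end{aligned}$$
The last inequality holds because there is no spectrum strictly between $\lambda$ and $b$. The two signs together yield $|\operatorname{Re}\zeta-\lambda|\le4|\zeta-\lambda|^2/d$. $\square$

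For the lower bounds we treat the error in $A_0$ as an additional residual. The construction is then the one behind the optimality of Lehmann's intervals [7].

**Lemma 3.** *Let $a\in\mathbb R$ be such that $A_1-aA_2$ is invertible. There is a self-adjoint operator $A'$, on a finite-dimensional space containing $\mathcal L$, whose matrices in the basis $e_1,\dots,e_n$ are*
$$A_0+\varepsilon I,\qquad A_1,\qquad A_2,\tag{6}$$
*and which has the following property. For every $b>a$, the number of eigenvalues of $A'$ in $(a,b)$, with multiplicity, equals the number of negative squares of the form*
$$q_b(c)=\langle(A-a)Ec,(A-b)Ec\rangle+\varepsilon|c|^2 .$$

*Proof.* Let $\mathcal K=(\mathcal L+A\mathcal L)\oplus\mathbb C^n$ and identify $\mathcal L$ with $\mathcal L\oplus0$. The map $S(Ec)=(AEc,\sqrt\varepsilon c)$ is symmetric on $\mathcal L$. The space $\mathcal N=\mathcal K\ominus(S-a)\mathcal L$ has codimension $n$, and the hypothesis on $a$ gives $\mathcal N\cap\mathcal L=\{0\}$.

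Each $f\in\mathcal K$ is thus uniquely $u+\nu$ with $u=Ec\in\mathcal L$ and $\nu\in\mathcal N$. Define $(A'-a)f=(S-a)u$. Then $\langle(A'-a)f,f\rangle=\langle(S-a)u,u\rangle$ is real, so $A'$ is self-adjoint. It extends $S$, which gives (6). Finally,
$$\langle(A'-a)(A'-b)f,f\rangle=\|(S-a)u\|^2-(b-a)\langle(S-a)u,u\rangle=q_b(c).\qquad\square$$

Since $A_2>0$, the hypothesis excludes at most $n$ values of $a$.

**Theorem 4.** *Let $A$, the basis and $\varepsilon>0$ be arbitrary.*

*(a) If $x\in\mathbb R$ and $0\le g<F_\varepsilon(x)$, some self-adjoint operator with matrices (6) has no spectrum in $[x-g,x+g]$.*

*(b) Let $\lambda$ be a simple eigenvalue and the only spectral point of $A$ in $(\lambda-d,\lambda+d)$. Assume $F_\varepsilon(\lambda)\le d/20$. Then some self-adjoint operator with matrices (6) has exactly one spectral point $\lambda'$ in $(\lambda-d/2,\lambda+d/2)$. It is a simple eigenvalue, and*
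$$\lambda'-\lambda\ge F_\varepsilon(\lambda)^2/(2d).$$

*Proof.* (a) Choose $g'\in(g,F_\varepsilon(x))$ so that Lemma 3 applies with $a=x-g'$. For $b=x+g'$,
$$q_b(c)=\|(A-x)Ec\|^2+\varepsilon|c|^2-g'^2\|Ec\|^2\ge0 .$$

(b) Translating both operators preserves the relation (6), so let $\lambda=0$. Write $F=F_\varepsilon(0)$, and apply Lemma 3 with some $a\in[-0.6d,-0.5d]$.

For $b=d/2$, the form $q_b$ is non-negative when $Ec$ is orthogonal to the eigenvector. At a minimiser for $F$ with $\|Ec\|=1$, it is at most $F^2+dF/10-d^2/4<0$. So $A'$ has exactly one eigenvalue in $(a,d/2)$.

For $b=F^2/(2d)$ we have $(t-a)(t-b)\ge0.4t^2$ when $|t|\ge d$, and $ab\ge-0.3F^2$. By the spectral theorem,
$$q_b(c)\ge0.4\big(\|AEc\|^2+\varepsilon|c|^2\big)-0.3F^2\|Ec\|^2\ge0 .$$
Hence that eigenvalue is at least $F^2/(2d)$. $\square$

The data $\tilde A_p=A_p$ satisfy (1) for both $A$ and $A'$. By (a), no method valid for all operators can deduce from these data that $[x-g,x+g]$ meets the spectrum. By (b), even if the eigenvalue is known to be alone in a given interval, every estimate of it errs by at least $F_\varepsilon(\lambda)^2/(4d)$ for one of the two operators. Thus Theorem 1, and Theorem 2 with $m=1$, are optimal up to absolute factors for each individual operator and basis.

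## 3. Limits of Stability under a Change of Basis

We now keep the estimate (2) and try to improve the basis instead. For a non-zero subspace $V\subset\mathbb C^n$, let $(\tilde{\mathrm Q}_V)$ be the problem obtained by compressing $\tilde M(z)$ to $V$. Put
$$\beta_V=\min_{0\ne c\in V}\frac{\|Ec\|}{|c|},\qquad F_V(x)=\min_{0\ne c\in V}\frac{\|(A-x)Ec\|}{\|Ec\|},$$
$$\delta_V(\zeta)=\sqrt{|\operatorname{Im}\zeta|^2+\beta_V^{-2}\varepsilon(1+|\zeta|)^2}.$$

A basis of $EV$ is given by the columns of $EC$, where $C$ is an injective matrix with range $V$. The new data $C^*\tilde A_pC$ inherit the tolerance $\varepsilon\|C\|^2$, and the new conditioning constant is at most $\beta_V\|C\|$. So $\delta_V(\zeta)$ is the smallest radius that (2) supplies in any such basis. It is attained in an orthonormal one, where $\|C\|=1/\beta_V$.

Let $\Sigma=\operatorname{Spec}(A)\cap[-1,1]$ be non-empty. We measure how well these enclosures locate all of $\Sigma$ by
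$$\operatorname{res}(V)=\sup_{\lambda\in\Sigma}\ \inf_\zeta\big(|\lambda-\operatorname{Re}\zeta|+\delta_V(\zeta)\big),$$
where $\zeta$ runs over the solutions of $(\tilde{\mathrm Q}_V)$. By (3), each solution satisfies $F_V(\operatorname{Re}\zeta)\le\delta_V(\zeta)$. As $F_V$ is $1$-Lipschitz, for all data satisfying (1) we have
$$\operatorname{res}(V)\ge\mu(V):=\max\Big\{\frac{\sqrt\varepsilon}{\beta_V},\ \max_{\lambda\in\Sigma}F_V(\lambda)\Big\}.\tag{7}$$

**Remark 5.** The obstruction $\mu(V)$ is not peculiar to (2). Apply Theorem 4(a) in an orthonormal basis of $EV$, with the inherited tolerance $\varepsilon/\beta_V^2$. No method given only the exact matrices in that basis and that tolerance can certify spectrum closer to $\lambda$ than $(F_V(\lambda)^2+\varepsilon/\beta_V^2)^{1/2}$. The maximum of this over $\Sigma$ is at least $\mu(V)$.

We work under the hypothesis
$$(\mathrm H_r)\qquad F_\varepsilon(\lambda)\le r\quad\text{for all }\lambda\in\Sigma .$$
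For $r\le1/5$, the test in Theorem 1 then gives an enclosure of radius $5r$ at every point of $\Sigma$.

Call a set $t$-separated if its distinct points are at distance at least $t$. Let $N_t(Y)$ be the largest size of a $t$-separated subset of $Y$. For $s\ge r$ define
$$k_s(x)=N_r\big(\Sigma\cap[x-s,x+s]\big),\qquad\Lambda(s)=\max_{k\in\mathbb N}\frac{N_s(\{x\in\Sigma:k_s(x)\le k\})}{k},$$
$$s_*=s_*(\Sigma,r)=\inf\{s\ge r:\ r^2\Lambda(s)\le s^2\}.$$
Thus $\Lambda(s)$ is large when many windows of size $s$ each contain little spectrum. It is non-increasing in $s$, and $\Lambda(s)\le3/s$ for $s\le1$. Hence, for $r\le1/2$,
$$r\le s_*\le(3r^2)^{1/3}.\tag{8}$$

**Theorem 6.** *Let $\Sigma\subset[-1,1]$ be closed and non-empty, and let $2\sqrt\varepsilon\le r\le10^{-5}$.*

*(a) There are a self-adjoint operator with spectrum $\Sigma\cup\{2\}$ and a basis of unit vectors satisfying $(\mathrm H_r)$, such that*
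$$\operatorname{res}(V)\ge\mu(V)\ge s_*/24$$
*for every non-zero $V$ and all data satisfying (1).*

*(b) If $\operatorname{Spec}(A)\cap[-1,1]=\Sigma$ and the basis satisfies $(\mathrm H_r)$, then there is a $V$ such that*
$$\operatorname{res}(V)\le5000\,s_*$$
*for all data satisfying (1).*

Part (a) concerns guaranteed radii, and does not say that the solutions themselves are this far from $\Sigma$. The subspace in (b) is constructed from $A$, and serves to show that (a) is sharp. We prove the theorem after three lemmas.

**Lemma 7.** *Let $u_i\in\operatorname{Dom}(A)$ be finitely many unit vectors with $\|(A-t_i)u_i\|\le\rho$. Suppose that $|t_i-t_j|\ge h\ge12\rho>0$ for $i\ne j$, with the $t_i$ real. Then*
$$\tfrac12|\xi|\le\Big\|\sum\xi_iu_i\Big\|\le2|\xi|\qquad\text{for all }\xi .$$

*Proof.* Let $P_i$ be the spectral projection of $(t_i-h/2,t_i+h/2)$. These projections are mutually orthogonal, and $1-2\rho/h\le\|P_iu_i\|\le1$. Let $g_i(t)=1/(t-t_i)$ outside that interval and $g_i(t)=0$ inside it. For every real $t$,
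$$\sum_ig_i(t)^2\le2\sum_{j\ge1}\frac1{(j-\frac12)^2h^2}=\frac{\pi^2}{h^2}.\tag{9}$$
So the row operator $(g_i(A))_i$ has norm at most $\pi/h$. Since $(I-P_i)u_i=g_i(A)(A-t_i)u_i$, we get
$$\Big\|\sum\xi_i(I-P_i)u_i\Big\|\le\frac{\pi\rho}{h}|\xi| .$$
The claim follows because $(2+\pi)/12<1/2$. $\square$

**Lemma 8.** *Assume $(\mathrm H_r)$, and let $s\ge r$ and $x\in\Sigma$. There is a subspace $W_x\subset\mathbb C^n$ with $\dim W_x>k_s(x)/24$ on which*
$$\sqrt\varepsilon|c|\le3r\|Ec\|,\qquad\|(A-x)Ec\|\le7s\|Ec\| .$$

*Proof.* Take every twelfth point, starting with the first, of a largest $r$-separated subset of $\Sigma\cap[x-s,x+s]$. This gives $12r$-separated points $t_1,\dots,t_l$ with $l\ge k_s(x)/12$. Let $c_i$ be a minimiser for $F_\varepsilon(t_i)$, scaled so that $u_i=Ec_i$ is a unit vector.

The non-negative form
$$\xi\mapsto\Big\|\sum\xi_i(A-t_i)u_i\Big\|^2+\varepsilon\Big|\sum\xi_ic_i\Big|^2$$
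on $\mathbb C^l$ has trace at most $lr^2$. It is therefore at most $2r^2|\xi|^2$ on a subspace of dimension greater than $l/2$. Let $W_x$ be the image of this subspace under $\xi\mapsto c=\sum\xi_ic_i$.

Lemma 7 gives $|\xi|\le2\|Ec\|$. So the map is injective, and on that subspace the form is at most $9r^2\|Ec\|^2$. This proves the first inequality. The second follows because Lemma 7 also gives
$$\Big\|\sum\xi_i(t_i-x)u_i\Big\|\le2s|\xi|\le4s\|Ec\|.\qquad\square$$

**Lemma 9.** *Let $0<s\le1/500$, and let $x_1,\dots,x_N\in[-1,1]$ be distinct and $1000s$-separated. Let $C$ be a matrix with columns $c_j$ such that*
$$\|Ec_j\|=1,\qquad\|(A-x_j)Ec_j\|\le7s,\qquad\sqrt\varepsilon\|C\|\le15s .$$
*Then $V=\operatorname{Ran}C$ satisfies $\sqrt\varepsilon/\beta_V\le30s$, and $(\tilde{\mathrm Q}_V)$ has a solution within $500s$ of each $x_j$.*

*Proof.* Put $U=EC$. By Lemma 7, $\frac14I\le U^*U\le4I$. Hence $C$ is injective and the first claim holds.

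Let $D=\operatorname{diag}(x_j)$, $B=AU-UD$ and $h=1000s$. The columns of $B$ have norm at most $7s$. On the circle $|z-x_j|=h/2$ we have $|z|\le2$ and, as in (9),
$$\sum_i|x_i-z|^{-2}\le(4+\pi^2)/h^2<16/h^2 .$$
So $B_z=B(D-z)^{-1}$ has Hilbert–Schmidt norm at most $0.028$, and so does $B_{\bar z}$. Moreover,
$$(D-z)^{-1}C^*\tilde M(z)C(D-z)^{-1}=(U+B_{\bar z})^*(U+B_z)+(D-z)^{-1}C^*\Delta(z)C(D-z)^{-1}.$$
The last term has norm at most $9(15s)^2(2/h)^2=0.0081$. The right side therefore differs from $U^*U$ by at most
$$4(0.028)+(0.028)^2+0.0081<\tfrac14 .$$

It follows that the linear homotopy from $(D-z)U^*U(D-z)$ to $C^*\tilde M(z)C$ stays invertible on the circle. The determinant of the former has two zeros inside the circle, and hence so does that of the latter. $\square$

*Proof of Theorem 6.* (a) The idea is to make approximate eigenvectors from many windows share the same few coefficient directions. Any subspace containing one from each window must then be ill-conditioned.

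Let $Y$ be a maximal $r/2$-separated subset of $\Sigma$. Let $A$ be a diagonal operator with spectrum $\Sigma\cup\{2\}$ which has unit eigenvectors $v_y$ for all $y\in Y\cup\{2\}$. Put
$$\mathcal L_0=\operatorname{span}\{v_y:y\in Y\},\qquad\mathcal L=\mathcal L_0\oplus\mathbb Cv_2,\qquad n=\dim\mathcal L .$$

We first define a linear map $\Pi$ on $\mathcal L_0$. If $s_*\le2r$, let $\Pi=0$. Otherwise let $s=s_*/2$, so that $r^2\Lambda(s)>s^2$. There are then an integer $k$ and an $s$-separated set $X\subset\Sigma$ with
$$k_s(x)\le k\quad(x\in X),\qquad\#X>ks^2/r^2.\tag{10}$$
For $x\in X$, let $P_x$ be the spectral projection of $(x-s/2,x+s/2)$. These intervals are disjoint and do not contain $2$. Each contains at most $2k$ points of $Y$, since alternate points of $Y$ are $r$-separated. Choose isometries $\Pi_x:P_x\mathcal L_0\to\mathbb C^{2k}$ and set $\Pi=\sum_{x\in X}\Pi_xP_x$.

Next we define the basis. On $\mathcal L$ let
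$$G=\frac{4\varepsilon}{r^2}(I+\Pi^*\Pi)^{-1}\oplus\gamma,$$
with $\gamma$ chosen so that $\operatorname{tr}G=n$. Since $4\varepsilon\le r^2$, we have $\gamma\ge1$. Apply the unitary discrete Fourier transform to an orthonormal eigenbasis of $G$. The resulting orthonormal basis $f_1,\dots,f_n$ has $\langle Gf_j,f_j\rangle=\operatorname{tr}G/n=1$. Thus $e_j=G^{1/2}f_j$ is a basis of unit vectors.

If $u=Ec$ has component $u_0$ in $\mathcal L_0$, then
$$\varepsilon|c|^2=\varepsilon\langle G^{-1}u,u\rangle\ge\frac{r^2}4\big(\|u_0\|^2+|\Pi u_0|^2\big),\tag{11}$$
with equality when $u=u_0$. Each $\lambda\in\Sigma$ is within $r/2$ of some $y\in Y$, and $|\Pi v_y|\le1$. Testing with $v_y$ gives $F_\varepsilon(\lambda)^2\le r^2/4+r^2/2$. So $(\mathrm H_r)$ holds.

Fix $V$ and let $\sigma=\mu(V)$. Then $\varepsilon|c|^2\le\sigma^2\|Ec\|^2$ on $V$. Also, for each $x\in\Sigma$ there is a unit vector $u_x\in EV$ with $\|(A-x)u_x\|\le\sigma$.

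The component of $u_x$ along $v_2$ has norm at most $\sigma$. So (11) gives $\sigma^2\ge r^2(1-\sigma^2)/4$, whence $\sigma\ge r/3$. This settles the case $s_*\le2r$.

In the other case, suppose that $\sigma<s/12$. Extend $\Pi$ by $\Pi v_2=0$. For $x\in X$,
$$\sum_{x'\in X\setminus\{x\}}\big(|x'-x|-s/2\big)^2\|P_{x'}u_x\|^2\le\sigma^2 .$$
The Cauchy–Schwarz inequality and the series in (9) give
$$|\Pi u_x|\ge\|P_xu_x\|-\sum_{x'\ne x}\|P_{x'}u_x\|\ge1-\frac{2\sigma}s-\frac{\pi\sigma}s\ge\frac12 .$$

Let $U\xi=\sum_{x\in X}\xi_xu_x$. Lemma 7 gives $\|U\|\le2$, and (11) gives $|\Pi u|\le(2\sigma/r)\|u\|$ on $EV$. The matrix $\Pi U$ has rank at most $2k$, so
$$\frac{\#X}4\le\|\Pi U\|_{\mathrm{HS}}^2\le2k\|\Pi U\|^2\le\frac{32k\sigma^2}{r^2}.$$
By (10), $\sigma^2>s^2/128$, which contradicts $\sigma<s/12$. Hence $\mu(V)\ge s_*/24$, and (7) completes the proof of (a).

(b) Let $s=2s_*$ and $\Lambda=\Lambda(s)$. Then $r^2\Lambda\le s^2$, and $s\le1/500$ by (8). Choose a maximal $1000s$-separated subset $\{x_1,\dots,x_N\}$ of $\Sigma$, numbered so that $k_s(x_j)$ is non-decreasing. The definition of $\Lambda$ gives $j\le\Lambda k_s(x_j)$.

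Put $q=\lceil24\Lambda\rceil\le25s^2/r^2$. By Lemma 8, $\dim W_{x_j}>j/q$. Fewer than $j/q$ indices $i<j$ are congruent to $j$ modulo $q$. We can therefore choose $c_j\in W_{x_j}$ successively, with $\|Ec_j\|=1$, so that $c_i\perp c_j$ in $\mathbb C^n$ whenever $i\ne j$ and $i\equiv j\pmod q$.

Splitting a sum into its $q$ residue classes gives
$$\varepsilon\Big|\sum\xi_jc_j\Big|^2\le9qr^2|\xi|^2\le(15s)^2|\xi|^2 .$$
So Lemma 9 applies to $V=\operatorname{span}\{c_j\}$. Every $\lambda\in\Sigma$ is within $1000s$ of some $x_j$. A solution $\zeta$ within $500s$ of this $x_j$ has $|\zeta|\le2$, and
$$|\lambda-\operatorname{Re}\zeta|+\delta_V(\zeta)\le1500s+500s+90s\le5000\,s_*.\qquad\square$$

## 4. Case Study

We write $\asymp$ for equality up to constant factors independent of $r$, $s$, $\varepsilon$ and the dimension.

### 4.1. The exponents

Suppose that $N_s(\Sigma)\asymp s^{-\alpha}$ and $k_s(x)\asymp(s/r)^\alpha$, uniformly for $x\in\Sigma$ and $r\le s\le1$. Then $\Lambda(s)\asymp r^\alpha s^{-2\alpha}$, and
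$$s_*\asymp r^{(2+\alpha)/(2+2\alpha)} .$$
This covers an interval, with $\alpha=1$, and the middle-third Cantor set, with $\alpha=\log2/\log3$.

The hydrogen-like set $\{0\}\cup\{-j^{-2}:j\ge1\}$ has $N_s\asymp s^{-1/3}$. For small $s$, a comparable number of its points are farther than $s$ from all the others. So $\Lambda(s)\asymp s^{-1/3}$ and $s_*\asymp r^{6/7}$.

Finally, let $\Sigma=2h\mathbb Z\cap[-1,1]$ with $h=r^{2/3}$. For $r\le s\le h$ we have $k_s=1$ and $\Lambda(s)=\#\Sigma\ge1/(2h)$. Hence $s_*\ge h/2$, and the upper bound in (8) is attained up to a constant.

Take $r=2\sqrt\varepsilon$. Under $(\mathrm H_r)$, Theorem 1 gives radius $10\sqrt\varepsilon$ for every $\Sigma$. Theorem 6 gives the following orders for $\inf_V\operatorname{res}(V)$. The worst case is taken, for each $\varepsilon$, over all operators and bases satisfying $(\mathrm H_r)$.

| $\Sigma$ | worst-case order of $\inf_V\operatorname{res}(V)$ |
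|---|---|
| $\{0\}\cup\{-j^{-2}\}$ | $\varepsilon^{3/7}$ |
| middle-third Cantor set | $\varepsilon^{(2+\alpha)/(4+4\alpha)}$ |
| $[-1,1]$ | $\varepsilon^{3/8}$ |
| unrestricted | $\varepsilon^{1/3}$ |

### 4.2. Selection from the Gram matrix alone

The usual remedy chooses $V$ from $\tilde A_2$ and $\varepsilon$ only. Here the loss is larger, and it affects the solutions themselves.

**Theorem 10.** *Let $0<\varepsilon\le1/4$, and let $e_{1,2}=(\cos\theta,\pm\sin\theta)\in\mathbb C^2$ with $\theta=\arcsin\varepsilon^{1/4}$. For every non-zero $V$ there are an operator with $\{0\}\subset\operatorname{Spec}(A)\subset\{0,2\}$ and $F_\varepsilon(0)\le\sqrt\varepsilon$, and data satisfying (1) with $\tilde A_2=A_2$, such that one of the following holds.*

- *$(\tilde{\mathrm Q}_V)$ has a real solution at distance $\varepsilon^{1/4}/\sqrt2$ from $\operatorname{Spec}(A)$.*
- *$(\tilde{\mathrm Q}_V)$ has no solution with $|\zeta|<2\varepsilon^{1/4}$.*

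*Proof.* The eigenvalues of $A_2$ are $2\cos^2\theta$ and $\beta^2=2\sqrt\varepsilon$. If $V=\mathbb C^2$, take $A=0$, $\tilde A_1=0$ and $\tilde A_0=-\varepsilon I$. Then $\sqrt\varepsilon/\beta$ is a solution.

Otherwise $EV$ is spanned by a unit vector $u$. Since $\sum_j|\langle u,e_j\rangle|^2\le2\cos^2\theta$, some $j$ has $|\langle u,e_j\rangle|\le\cos\theta$. Let $A$ be twice the orthogonal projection onto $e_j^\perp$, and use exact data. Both solutions have $|\zeta|=\|Au\|\ge2\sin\theta$.

In each case a basis vector lies in $\ker A$, so $F_\varepsilon(0)\le\sqrt\varepsilon$. $\square$

Truncation does reach this order in the sense of $\mu$. Assume $\|A\|\le2$ and $(\mathrm H_r)$ with $r$ small. Let $V$ be spanned by the eigenvectors of $\tilde A_2$ with eigenvalue above $\varepsilon/r$. Then $\varepsilon/\beta_V^2\le2r$. Projecting onto $V$ a vector with $\varepsilon|c|^2\le r^2$ changes $Ec$ by at most $\sqrt{2r}$. Hence $\mu(V)=O(\sqrt r)$, which is $O(\varepsilon^{1/4})$ for $r=2\sqrt\varepsilon$.

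### 4.3. The model operator

Let $f_k(x)=(2\pi)^{-1/2}e^{ikx}$ in $L^2(-\pi,\pi)$, and let $\chi$ be the indicator function of $[0,\pi)$. The operator $Au=\chi u+\langle u,f_0\rangle f_0$ of [2, Section 4] has spectrum $\{0,1,1\pm\sqrt2/2\}$. The eigenvalue $\lambda=1-\sqrt2/2$ is simple, and we may take $d=\lambda$. Its unit eigenfunction $\phi$ is a multiple of the step function $(\lambda-\chi)^{-1}$. We compare two bases, both with exponentially small $\beta$.

**Enriched Fourier basis.** Take the functions $f_k$ and $\sqrt2\chi f_k$ for $|k|\le N$. The trigonometric polynomial $p=((1-\sin x)/2)^N$ equals $1$ at $-\pi/2$ and is at most $2^{-N}$ on $[0,\pi]$. Testing with $\chi p$ gives $\beta\le2^{-N}\sqrt{2N+1}$. So (2) is uninformative once $N$ exceeds a multiple of $\log(1/\varepsilon)$.

However, $\phi\in\operatorname{span}\{f_0,\chi f_0\}$, so $F_\varepsilon(\lambda)=O(\sqrt\varepsilon)$. For small $\varepsilon$, Theorem 2 gives solutions of $(\hat{\mathrm Q})$ with
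$$|\zeta-\lambda|=O(\sqrt\varepsilon),\qquad|\operatorname{Re}\zeta-\lambda|=O(\varepsilon),$$
uniformly in $N$.

**Monomial basis.** Take $e_j=x^j/\|x^j\|$ for $0\le j<n$. On a symmetric interval, the orthonormal Legendre coefficients of $\operatorname{sgn}x$ of odd index $k$ have size $\asymp1/k$. So on $(-\pi,\pi)$ and on $(-\pi/2,\pi/2)$, the $L^2$ distance from $\phi$ to polynomials of degree at most $N$ is $\asymp N^{-1/2}$.

Write $F=F_\varepsilon(\lambda)$ and let $u=Ec$ be a unit minimiser. Then $|c|\le F/\sqrt\varepsilon$ and $\|u-\langle u,\phi\rangle\phi\|\le F/d$. On $(-\pi/2,\pi/2)$ the function $e_j$ has norm $2^{-j-1/2}$. With $N=\lceil\log_2\varepsilon^{-1/2}\rceil$, the terms of $u$ of degree above $N$ therefore have total norm at most $F$ there.

Consequently $\langle u,\phi\rangle\phi$ is within $F(1+1/d)$ of a polynomial of degree at most $N$ on that interval. Either $F>d/2$ or $|\langle u,\phi\rangle|\ge1/2$. In both cases there is an absolute constant $c_0>0$ such that, for small $\varepsilon$ and every $n$,
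$$F_\varepsilon(\lambda)\ge c_0\big(\log(1/\varepsilon)\big)^{-1/2}.$$
By Theorem 4(a), no method valid under (1) can be guaranteed to enclose $\lambda$ more closely than this in the monomial basis, however large the dimension.
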